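# MESH PINNING IN THE ℓ₁-PENALIZATION OF CONTROL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ℓ₁-penalty method for linear-quadratic problems with complementary $H^1$-controls in time. The controls are discretized by linear elements on a uniform grid of width $h$, with nodal sign constraints and the midpoint rule for the penalty. Let $\kappa$ be the limit of $h^2$ times the suitably normalized penalty parameter. We compute in closed form the sharp bound $r(\kappa)$ on the ratio of the two slopes at a switching time of a limit of discrete stationary points. Every weakly stationary point with finitely many transversal switchings, no other common zeros, and ratios strictly between $1/r(\kappa)$ and $r(\kappa)$ is a limit of strict discrete local minimizers. Local optimality of such a point requires the ratio 1, and $r(\kappa)=1$ holds precisely if $\kappa$ vanishes or belongs to an explicit sequence $1,\ \sqrt5-2,\ 5-2\sqrt6,\dots$ For every other $\kappa$, a boundary control problem for the heat equation has exponentially many strict discrete local minimizers which tend to a point that is not strongly stationary.

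**Mathematics Subject Classification.** 49K20, 49M25, 90C33.

**Keywords and phrases:** Complementarity constraints, lattice pinning, optimal control, penalty method.

## 1. Introduction

Complementarity constraints on two controls model devices of which only one may run at a time. If the controls are sought in $H^1$, the resulting problems are solvable and can be treated by penalty methods, see [3], as well as [4] for switching constraints. Deng, Mehlitz and Prüfert [6] compare three such methods. They prove that global minimizers of the penalized problems accumulate at global minimizers, and that strict local minimizers are approximated by local minimizers ([6], Thms. 4.3 and 4.5). This leads them to hope that strict local minimizers can be identified by computing stationary points for growing penalty parameters. Their theorems are set in function space. Their computations, in which the ℓ₁-penalty $\alpha\int uv\,dt$ is the most robust one, use a fixed time grid.

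Here, we determine how far this hope extends to the discretized ℓ₁-method. The obstruction is that a switching time can stick to the grid. At a transversal switching of a local minimizer, one control leaves zero with the same weighted slope with which the other one arrives. Limits of discrete local minimizers may violate this corner condition. The possible violation depends only on

$$\kappa=\lim_{h\to0}\frac{\alpha h^2}{4\sqrt{\lambda_1\lambda_2}},$$

where $\lambda_1,\lambda_2$ are the regularization parameters. We find the optimal bound $r(\kappa)$ for the ratio of the slopes (Theorems 4.3, 5.1 and 5.3). It is not monotone in $\kappa$. It equals 1 exactly for $\kappa=0$, for $\kappa=1$, and for the smallest positive roots of

$$\tan(N\arctan\sqrt\kappa)\,\tanh(N\operatorname{artanh}\sqrt\kappa)=1,\qquad N=2,3,\dots\tag{1.1}$$

We call these values *transparent*. Consider a local minimizer with $m$ switchings which is regular and isolated in the sense of Corollary 5.4. If $\kappa$ is transparent, all nearby discrete stationary points converge to it. Otherwise, each of its neighborhoods contains at least $ch^{-m}$ strict discrete local minimizers, and their limits include an $m$-parameter family of non-optimal points.

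The closest work in optimal control concerns discontinuous dynamics. Stewart and Anitescu [12] show that smoothing gives correct sensitivities if the step size is small compared with the smoothing parameter, and that they can be wrong otherwise. Nurkanović, Albrecht and Diehl [10] carry this over to complementarity formulations and observe artificial local minima.

Pinning itself is classical for scalar bistable lattice equations [9] and discretized phase-field energies [2]. There, it can be removed by designing a potential for the given grid [8, 11], and we borrow the word transparent from [11]. For a piecewise linear nonlinearity, it can disappear at isolated coupling strengths [7]. Our blow-up at a switching time follows a standard idea for competing systems, see [1]. We are not aware of an earlier analysis of the joint limit in $h$ and $\alpha$ for complementary $H^1$-controls.

Sections 2 and 3 fix the notation and the problem. In Section 4, we solve the lattice problem which describes a single switching. Section 5 transfers the outcome to the control problem. Examples involving the heat equation follow in Section 6, and Section 7 contains final comments.

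## 2. Notation

Let $I:=(0,T)$. Functions in $H^1(I)$ are identified with their continuous representatives on $[0,T]$. We set $w^\pm:=\max(\pm w,0)$. For a sequence $(u_j)$, we write

$$D_ju:=u_{j+1}-u_j,\quad A_ju:=u_{j+1}+u_j,\quad \Delta u_j:=D_ju-D_{j-1}u,\quad Mu_j:=A_ju+A_{j-1}u.$$

For vectors indexed by $0,\dots,n$, we put $D_{-1}=D_n=A_{-1}=A_n=0$. Away from the ends, $Mu_j=\Delta u_j+4u_j$.

The mesh width $h=T/n$ runs through a null sequence, and subsequences are not relabeled. The space of continuous functions which are affine on each cell $[jh,(j+1)h]$ is $V_h$. Positive constants $c,C$ do not depend on $h$.

## 3. Problem statement and preliminaries

Let $\mathcal Y$ be a Hilbert space, $S\colon L^2(I)^2\to\mathcal Y$ linear and bounded, $y_d\in\mathcal Y$, and $\lambda_1,\lambda_2>0$. For $x=(u,v)\in H^1(I)^2$, consider

$$\begin{aligned}&\text{minimize}&&J(x):=\tfrac12\|Sx-y_d\|^2+\tfrac{\lambda_1}2\|u\|_{H^1}^2+\tfrac{\lambda_2}2\|v\|_{H^1}^2\\&\text{subject to}&&0\le u(t)\perp v(t)\ge0\quad\text{on }I.\end{aligned}\tag{OCP}$$

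This covers the parabolic problem of [6]. Of the discretized state equation, we require only stability and convergence.

**Assumption 3.1.** The linear maps $S_h\colon V_h^2\to\mathcal Y$ satisfy $\|S_hx\|\le C\|x\|_{L^2}$. Furthermore, $S_hx_h\to Sx$ whenever $x_h\rightharpoonup x$ in $H^1(I)^2$, and $y_{d,h}\to y_d$.

Let $J_h$ result from $J$ by inserting $S_h$ and $y_{d,h}$. As in (5.1) of [6], the penalty is evaluated with the cell averages $E_hu$ and $E_hv$:

$$\text{minimize}\quad J_h(x)+\alpha_h\int_IE_hu\,E_hv\,dt\qquad\text{subject to}\quad x\in V_h^2,\ \ u,v\ge0.\tag{$\mathrm P_h$}$$

Sign constraints on the cell averages are discussed in Section 5.3. Throughout, Assumption 3.1 holds and

$$\alpha_h\to\infty,\qquad\kappa_h:=\frac{\alpha_hh^2}{4\sqrt{\lambda_1\lambda_2}}\to\kappa\in[0,\infty].$$

We measure slopes by $|x'|:=(\lambda_1u'^2+\lambda_2v'^2)^{1/2}$. Passing to the variables $\sqrt{\lambda_1}u$ and $\sqrt{\lambda_2}v$ preserves $\kappa_h$ and $|x'|$. Hence, we assume $\lambda_1=\lambda_2=1$ from now on.

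### 3.1. Regular points

For feasible $x$, set $(f^u,f^v):=S^*(y_d-Sx)-x$. We call $x$ *weakly stationary* if $-u''=f^u$ on $\{u>0\}$ and $-v''=f^v$ on $\{v>0\}$, with homogeneous Neumann conditions at those ends of $I$ which lie in the respective set.

A weakly stationary point is *regular* if there are switching times $0<\tau_1<\dots<\tau_m<T$, $m\ge1$, with two properties. The controls $u$ and $v$ are alternately positive on the components of $[0,T]\setminus\{\tau_1,\dots,\tau_m\}$, and $|x'(\tau_i\pm)|>0$ for all $i$. Its *corner ratios* are

$$\rho_i:=|x'(\tau_i+)|\,/\,|x'(\tau_i-)|.$$

It is *balanced* if all of them equal 1. The next lemma is the Weierstrass–Erdmann condition, see [5] for its counterpart in segregation problems.

**Lemma 3.2.** *Regular local minimizers of (OCP) are balanced.*

*Proof.* The map $w\mapsto(w^+,w^-)$ is a homeomorphism from $H^1(I)$ onto the feasible set, and

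$$J(w^+,w^-)=\tfrac12\|S(w^+,w^-)-y_d\|^2+\tfrac12\|w\|_{H^1}^2.$$

Since $w=u-v$ has finitely many zeros, this functional is Gâteaux differentiable at $w$. We obtain $-w''=f^u1_{\{w>0\}}-f^v1_{\{w<0\}}\in L^2(I)$, so $w'$ is continuous. ∎

### 3.2. The discrete optimality system

For $x_h=(u_h,v_h)\in V_h^2$, we use the scaled values $u_j:=u_h(jh)/h$ and $v_j:=v_h(jh)/h$. Thus, $D_ju$ is the derivative of $u_h$ on cell $j$. Let $f_h:=S_h^*(y_{d,h}-S_hx_h)-x_h$, with the adjoint taken in $L^2$. Let $g^u_j,g^v_j$ be the integrals of its components against the $j$-th hat function. The partial derivatives of the objective of $(\mathrm P_h)$, divided by $h$, are

$$\mu_j:=-\Delta u_j+\kappa_hMv_j-g^u_j,\qquad\nu_j:=-\Delta v_j+\kappa_hMu_j-g^v_j.\tag{3.1}$$

The point $x_h$ is *stationary* if, for all $j$,

$$0\le u_j\perp\mu_j\ge0,\qquad0\le v_j\perp\nu_j\ge0.\tag{3.2}$$

If $(x_h)$ is bounded in $H^1$, then $(f_h)$ is bounded in $L^2$. In that case, $\gamma_j:=|g_j^u|+|g_j^v|$ satisfies

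$$\sum_{j=i}^l\gamma_j\le C\sqrt{(l-i+1)h}.\tag{3.3}$$

Finally, put $H_j:=(D_ju)^2+(D_jv)^2-2\kappa_hA_ju\,A_jv$. Since $u_{j+1}-u_{j-1}=D_ju+D_{j-1}u=A_ju-A_{j-1}u$, we have at interior nodes

$$H_{j-1}-H_j=(\mu_j+g_j^u)(u_{j+1}-u_{j-1})+(\nu_j+g^v_j)(v_{j+1}-v_{j-1}).\tag{3.4}$$

## 4. Which corners can the mesh support?

### 4.1. Layers

Let $0<\kappa<\infty$. In this section, (3.1) is understood on $\mathbb Z$ with $\kappa_h=\kappa$ and $g^u=g^v=0$. A *layer* is a nonzero solution of (3.2) with $u_j=0$ for all large $j$ and $v_j=0$ for all large $-j$.

Any solution of (3.2) satisfies $0\le\Delta u_j\le\kappa Mv_j$, as one sees by distinguishing $u_j>0$ from $u_j=0$. The same holds with $u$ and $v$ interchanged. Hence, both components of a layer are convex, and neither vanishes identically. After a shift, which we always apply,

$$v_j>0\iff j>0,\qquad u_j>0\iff j<N.$$

The *width* $N$ is non-negative since $0\le\mu_N=-u_{N-1}+\kappa Mv_N$. Each component is strictly monotone where it is positive. There are *slopes* $a,b>0$ with $D_ju=-a$ for $j<0$ and $D_jv=b$ for $j\ge N$. Summation of (3.4) gives

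$$b^2-a^2=\mu_Nu_{N-1}-\nu_0v_1.\tag{4.1}$$

The mirror image $X^*:=(v_{N-j},u_{N-j})_j$ of a layer $X$ is a layer with slopes $(b,a)$. We define the *pinning ratio* $r(\kappa)$ as the supremum of $b/a$ over all layers, and set $r(0):=1$ and $r(\infty):=\infty$.

**Lemma 4.1.** *For $\kappa\ge1$, we have $r(\kappa)=\kappa$. For $\kappa<1$, all layers have positive width.*

*Proof.* The layers of width 0 are the pairs $u_j=aj^-$, $v_j=bj^+$ with $\mu_0=\kappa b-a\ge0$ and $\nu_0=\kappa a-b\ge0$. They exist precisely for $\kappa\ge1$, and then realize all ratios in $[1/\kappa,\kappa]$.

Let $\kappa\ge1$. For width 1, the equations $\mu_0=\nu_1=0$ give $a=u_0+\kappa v_1$ and $b=v_1+\kappa u_0\le\kappa a$. For larger width, $\mu_1=\nu_1=0$ would imply $(1-\kappa)\Delta(u+v)_1=4\kappa(u_1+v_1)>0$, contradicting convexity. ∎

Now let $\kappa<1$ and $p:=4\kappa/(1-\kappa^2)$. The equations $\mu_j=\nu_j=0$ are equivalent to the recursion

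$$\Delta u_j=p(v_j+\kappa u_j),\qquad\Delta v_j=p(u_j+\kappa v_j).\tag{4.2}$$

Induction yields the following monotonicity property.

**(M)** If (4.2) holds for $j\ge i$ and $u_i,v_i,D_{i-1}u,D_{i-1}v\ge0$, then $u$ and $v$ are nondecreasing for $j\ge i$.

**Lemma 4.2.** *For $0<\kappa<1$, there is a layer $X$ with $\nu_0=0$, and its slopes satisfy $r(\kappa)=b/a$.*

*Proof.* *Existence.* Solve (4.2) for $j\ge0$ with $\tilde v_{-1}=\tilde v_0=0$, $\tilde u_0=1$ and $\tilde u_{-1}=1+a$. Consider the set of all $a$ for which $\tilde u_j\ge0$ for every $j\ge0$. It is closed, contains 0 by (M), and is bounded above since $\tilde u_1=1-a+\kappa p$. Let $a$ be its maximum.

Then $\tilde v_j\ge pj$, so $\Delta\tilde u_j\to\infty$. Hence, the four inequalities in (M) are strict at some index. If $\tilde u$ had no zero, continuity and (M) would allow us to increase $a$. Let $N\ge1$ be its first zero. By convexity, $a>0$.

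Keep $(\tilde u,\tilde v)$ for $-1\le j\le N$. Continue to the left by an affine $u$ and $v=0$. Continue to the right by $u=0$ and an affine $v$ with $v_{N+1}:=\tilde v_{N+1}-\kappa\tilde u_{N+1}$. Then

$$\nu_N=0,\qquad\mu_N=(1-\kappa^2)\tilde u_{N+1}\ge0,\tag{4.3}$$

and $D_Nv=D_{N-1}v+\kappa u_{N-1}>0$. This defines a layer $X$ with $\nu_0=0$.

*A layer is determined by $u_0$ and $v_1$.* Given any layer, of width $N'$, continue its values at $j=0,1$ by (4.2). The continuation $(\tilde u,\tilde v)$ agrees with the layer for $0\le j\le N'$. As in (4.3),

$$\tilde u_{N'+1}=\mu_{N'}/(1-\kappa^2)\ge0,\qquad\tilde v_{N'+1}=v_{N'+1}+\kappa\tilde u_{N'+1}.$$

By (M), $\min_{j\ge1}\tilde u_j=0$. Suppose that two layers share $u_0$ and $v_1$ but not $u_1$. Applying (M) to the difference of their continuations shows that one $\tilde u$ is strictly larger than the other for all $j\ge1$, which is impossible. Thus, the continuations coincide, and so do the layers.

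*Classification.* In every layer, $\mu_0=0$ gives

$$a=u_0-u_1+\kappa v_1,\qquad\nu_0=4\kappa u_0-(1-\kappa^2)v_1.\tag{4.4}$$

So $\theta:=v_1/u_0$ lies in $(0,p]$, and it determines the layer up to a factor. We have $\theta=p$ for $X$. Let $\theta^*$ be the value for $X^*$.

The nonzero non-negative combinations of $X$ and $X^*$ are layers, and they realize all $\theta\in[\theta^*,p]$. Moreover, both $X^*$ and the shifted sequence $X_{\cdot-1}$ satisfy $\mu_j=0$ for $j\le N$ and $\nu_j=0$ for $j\ge1$. Hence, $X^*+tX_{\cdot-1}$ is a layer for each $t\ge0$, and these realize all $\theta\in(0,\theta^*]$.

Consequently, the slopes of every layer are a non-negative combination of $(a,b)$ and $(b,a)$. Since $b\ge a$ by (4.1), the claim follows. ∎

### 4.2. The pinning ratio

Set $\hat\kappa_1:=1$. For $N\ge2$, the left-hand side of (1.1) increases strictly from 0 to $\infty$ on the interval where $N\arctan\sqrt\kappa<\pi/2$. Let $\hat\kappa_N$ be the root in this interval. The left-hand side also increases with $N$, so the roots decrease strictly. One computes $\hat\kappa_2=\sqrt5-2$ and $\hat\kappa_3=5-2\sqrt6$. Passing to the limit in (1.1) gives $N\sqrt{\hat\kappa_N}\to z_0\approx0.9376$, the first positive root of $\tan z\tanh z=1$. Put

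$$\mathcal T:=\{0\}\cup\{\hat\kappa_N\mid N\ge1\}.$$

**Theorem 4.3.** *Let $\hat\kappa_{N+1}\le\kappa<\hat\kappa_N$, $P:=\tanh(N\operatorname{artanh}\sqrt\kappa)$ and $R:=\cot(N\arctan\sqrt\kappa)$. Then $X$ has width $N$, and*

$$r(\kappa)=\frac{1+q}{1-q},\qquad q:=\frac{R-P}{R+P}\cdot\frac{2\sqrt\kappa+(1+\kappa)P-(1-\kappa)R}{2\sqrt\kappa PR+(1+\kappa)R+(1-\kappa)P}.\tag{4.5}$$

*For $\kappa\in[0,\infty]$, we have $r(\kappa)=1$ if and only if $\kappa\in\mathcal T$.*

*Proof.* Fix $\kappa\in(0,1)$. For the moment, let $N$ denote the width of $X$, and define $P,R$ accordingly. Put $\varphi:=\arctan\sqrt\kappa$ and $\chi:=\operatorname{artanh}\sqrt\kappa$. For $s:=u+v$ and $d:=u-v$, (4.2) reads

$$\Delta s_j=4s_j\sinh^2\chi,\qquad\Delta d_j=-4d_j\sin^2\varphi.$$

The layer $X$ satisfies these equations for $0\le j<N$, and its $d$ is strictly decreasing. Thus, $D_{-1}d,\dots,D_{N-1}d$ are consecutive negative samples of a sinusoid with step $2\varphi<\pi/2$. They lie in one half-period, so $2N\varphi<\pi$ and $R>0$.

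Let $L$ be the linear space of all pairs with

$$u_j=0\ (j\ge N),\quad\mu_j=0\ (j<N),\quad v_j=0\ (j\le0),\quad\nu_j=0\ (j>0).$$

Slopes are defined on $L$ as before, and (4.4) remains valid. Because $2N\varphi<\pi$, an element of $L$ is determined by $s_0=d_0=u_0$ and $s_N=-d_N=v_N$. For $0\le j\le N$, the elements $Y^\pm$ with $(u_0,v_N)=(1,\pm1)$ are given by

$$Y^+:\ s_j=\frac{\cosh((N-2j)\chi)}{\cosh N\chi},\quad d_j=\frac{\sin((N-2j)\varphi)}{\sin N\varphi},$$

$$Y^-:\ s_j=\frac{\sinh((N-2j)\chi)}{\sinh N\chi},\quad d_j=\frac{\cos((N-2j)\varphi)}{\cos N\varphi}.$$

For $Y^+$, the addition theorems give

$$s_1=\frac{1+\kappa-2\sqrt\kappa P}{1-\kappa},\qquad d_1=\frac{1-\kappa-2\sqrt\kappa R}{1+\kappa}.$$

For $Y^-$, one replaces $(P,R)$ by $(1/P,-1/R)$. By (4.4) and symmetry, $Y^\pm$ has slopes $(a_\pm,\pm a_\pm)$ and multipliers $(\nu_0,\mu_N)=(\nu_\pm,\pm\nu_\pm)$, where

$$\begin{aligned}a_+&=\sqrt\kappa\,(P+R),&\nu_+&=\sqrt\kappa\,\big(2\sqrt\kappa+(1+\kappa)P-(1-\kappa)R\big),\\a_-&=\sqrt\kappa\,(1/P-1/R),&\nu_-&=\sqrt\kappa\,\big(2\sqrt\kappa+(1+\kappa)/P+(1-\kappa)/R\big).\end{aligned}$$

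Clearly, $a_+,\nu_->0$, and $a_-$ has the sign of $\hat\kappa_N-\kappa$. Moreover,

$$\tanh((N+1)\chi)-\cot((N+1)\varphi)=\frac{\nu_+}{\sqrt\kappa\,(1+\sqrt\kappa P)(1+\sqrt\kappa R)}.$$

As $(N+1)\varphi<\pi$, the number $\nu_+$ has the sign of $\kappa-\hat\kappa_{N+1}$.

Write $X=c_+Y^++c_-Y^-$, where $c_+=(u_0+v_N)/2>0$. From $\nu_0=0$, we get $c_-=-c_+\nu_+/\nu_-$ and $0\le\mu_N=2c_+\nu_+$. Hence, $\kappa\ge\hat\kappa_{N+1}$. If this inequality is strict, then $c_-<0$, and (4.1) gives $0<b-a=-2c_-a_-$. So $\kappa<\hat\kappa_N$ holds in either case, which identifies $N$.

Finally, $b/a=(1+q)/(1-q)$ with $q=\nu_+a_-/(\nu_-a_+)$. This is (4.5), and $q$ vanishes only for $\kappa=\hat\kappa_{N+1}$. Lemma 4.1 covers $\kappa\ge1$. ∎

For instance, $r(\kappa)=\kappa(5-\kappa^2)/(1+3\kappa^2)$ on $[\sqrt5-2,1]$, so $r(1/2)=19/14$. As $N\to\infty$, both $P$ and $R$ tend to $\tanh z_0$, while $(R-P)/\sqrt\kappa$ ranges between 0 and $2+o(1)$ on each interval. Thus, (4.5) shows that pinning fades only linearly:

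$$\limsup_{\kappa\to0}\frac{r(\kappa)-1}\kappa=\tfrac12\coth^2z_0\approx0.93.$$

We also need the stability of layers. Let $\mathcal K:=\{(a,b)\in(0,\infty)^2\mid1/r(\kappa)<b/a<r(\kappa)\}$. On the space $B$ of all $y=(u_j,v_j)_{j=0}^N$ with $u_N=v_0=0$, define

$$Q_\kappa(y,\tilde y):=\sum_{j=0}^{N-1}\big(D_ju\,D_j\tilde u+D_jv\,D_j\tilde v+\kappa A_ju\,A_j\tilde v+\kappa A_jv\,A_j\tilde u\big).$$

**Lemma 4.4.** *Let $\hat\kappa_{N+1}<\kappa<\hat\kappa_N$. Then $Q_\kappa$ is positive definite on $B$. For each $(a,b)\in\mathcal K$, there is a layer $y$ of width $N$ with these slopes and $\nu_0,\mu_N>0$. It depends linearly on $(a,b)$ and satisfies*

$$Q_\kappa(y,\tilde y)=a\tilde u_0+b\tilde v_N\qquad\forall\tilde y\in B.\tag{4.6}$$

*Proof.* Take $y$ as a combination of $X$ and $X^*$ with positive coefficients. Summation by parts proves (4.6) for every element of $L$. In particular, $Q_\kappa(Y^\pm,Y^\pm)=2a_\pm>0$. Furthermore, $Y^+$, $Y^-$ and the complementary subspace $B_0:=\{u_0=v_N=0\}$ are mutually $Q_\kappa$-orthogonal.

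On $B_0$, both $s$ and $d$ vanish at 0 and $N$, and

$$2Q_\kappa(y,y)=\sum_j\big((D_js)^2+\kappa(A_js)^2+(D_jd)^2-\kappa(A_jd)^2\big).$$

For $N=1$, the space $B_0$ is trivial. For $N\ge2$, the discrete sine expansion gives $\sum(D_jd)^2\ge\tan^2(\frac\pi{2N})\sum(A_jd)^2$, and $\kappa=\tan^2\varphi<\tan^2(\frac\pi{2N})$. ∎

## 5. Limits of discrete solutions

### 5.1. A bound for all stationary points

Our first result needs no structural assumption on the limit.

**Theorem 5.1.** *Let $\kappa<\infty$, and let $x_h$ be stationary for $(\mathrm P_h)$. Then $(x_h)$ is relatively compact in $H^1(I)^2$. Each accumulation point $x$ is feasible and weakly stationary, $x'$ has bounded variation, and*

$$r(\kappa)^{-1}|x'(\tau-)|\le|x'(\tau+)|\le r(\kappa)\,|x'(\tau-)|\qquad\forall\tau\in I.\tag{5.1}$$

*Proof.* *Step 1: compactness.* Testing (3.2) with $x_h$ gives

$$\|x_h\|_{H^1}^2+2\alpha_h\int_IE_hu_h\,E_hv_h\,dt=\langle y_{d,h}-S_hx_h,S_hx_h\rangle\le\tfrac14\|y_{d,h}\|^2.$$

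So $(x_h)$ is bounded, and its weak accumulation points are feasible. By (3.2), $\Delta u_j\ge-\gamma_j$ at all nodes. Together with $\sum_j\Delta u_j=0$ and (3.3), this yields

$$\sum_j|\Delta u_j|\le C,\qquad\sum_{j:\,u_j>0}\kappa_hMv_j\le C,\qquad D_lu\ge D_iu-C\sqrt{(l-i)h}\quad(i\le l).\tag{5.2}$$

The same holds with $u$ and $v$ interchanged. In particular, the derivatives $x_h'$ are uniformly bounded and have uniformly bounded variation. By Helly's theorem, $x_h\to x$ in $H^1$ and $x_h'\to x'$ almost everywhere along a subsequence.

*Step 2: weak stationarity.* On a compact interval in $\{u>0\}$, we have $Mu_j\ge c/h$. By (5.2), the number $n_h$ of its nodes with $v_j>0$ satisfies $n_h\le Ch/\kappa_h=o(1/h)$. As $Dv$ is bounded, $v_j\le Cn_h$ there. Summing over the interval,

$$\sum_j\kappa_hv_j\le C\kappa_hn_h^2\le C/\alpha_h\to0.$$

Testing $\mu_j=0$ with interpolants of smooth functions supported in $\{u>0\}$ now gives the equation for $u$. The one for $v$ follows likewise.

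Hence, $x'$ is continuous wherever $x\ne0$. The rest of the proof is symmetric under time reversal and under exchange of the controls. It therefore suffices to prove the first inequality in (5.1) when $x(\tau)=0$ and $u'(\tau-)=-a<0$. In this case, $u>0$ and $v=0$ on some $[t_0,\tau)$.

*Step 3: the case $\kappa>0$.* Here, $n_h=0$ for small $h$. Let $i_h$ be the first index $i\ge t_0/h$ with $u_i=0$ or $v_{i+1}>0$, and $i_h:=n$ if there is none. Then $\liminf i_hh\ge\tau$.

For $t_0/h+2\le j<i_h$, we have $\Delta u_j=-g_j^u$, so (3.3) controls the oscillation of $Du$ in this range. If $\limsup i_hh>\tau$, then $u'\le-a/2$ just after $\tau$, contradicting $u\ge0$. Thus, $i_hh\to\tau$, and $D_{i_h+j}u\to-a$ for each $j<0$.

We have $v_{i_h}=0$, and $u_{i_h}$ is bounded by (5.2). Along a subsequence, $(u_{i_h+j},v_{i_h+j})_j$ therefore converges pointwise to a solution $(U,V)$ of the lattice system of Section 4. It has bounded increments, $V_j=0$ for $j\le0$, and $D_jU=-a$ for $j<0$.

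If $V$ vanished identically, $U$ would be affine and change its sign. So $V_j\to\infty$ by convexity. Since $\Delta U$ is bounded, complementarity forces $U_j=0$ for large $j$. Hence, $(U,V)$ is a layer, and its right slope satisfies $b\ge a/r(\kappa)$. The last estimate in (5.2) gives $v'(\tau+)\ge b$.

*Step 4: the case $\kappa=0$.* We work in a compact neighborhood of $\tau$ in $I$ and claim that

$$\max\{\kappa_hMv_j\mid u_j>0\}\to0.$$

Otherwise, along a subsequence, there are nodes $i$ with $u_i>0$ and $\kappa_hMv_i\ge\varepsilon>0$. Since $Dv$ is bounded and $\kappa_h\to0$, eventually $\kappa_hMv_j\ge\varepsilon/2$ within any fixed number of nodes from $i$. By (5.2), $u$ vanishes at nodes $i_-<i<i_+$ with $i_+-i_-$ bounded. We have $D_{i_-}u\ge0\ge D_{i_+-1}u$, so (5.2) shows that $Du\to0$ between them. This contradicts $\Delta u_i\ge\varepsilon-\gamma_i$.

If $\mu_j(u_{j+1}-u_{j-1})\ne0$, then $u_j=0$ and a neighboring value is positive. Hence, $0\le\mu_j\le\kappa_hMv_j+\gamma_j=o(1)$ uniformly, while $|u_{j+1}-u_{j-1}|\le\Delta u_j$. By (5.2), the absolute values of these products sum to $o(1)$. The same holds for $v$. Now (3.3) and (3.4) give

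$$|H_l-H_i|\le C\sqrt{(l-i)h}+o(1)\qquad(i\le l).$$

Regard $H$ as a step function. It never exceeds $|x_h'|^2$, and by Step 2 it converges locally in measure to $u'^2$ on $\{u>0\}$. Thus,

$$u'(t)^2\le|x'(\tilde t)|^2+C\sqrt{\tilde t-t}$$

for almost all $t<\tau<\tilde t$ near $\tau$. We conclude that $a\le|x'(\tau+)|$. ∎

### 5.2. Construction of pinned minimizers

Let $\kappa\in(0,\infty]\setminus\mathcal T$. Take $N$ from Lemma 4.4 if $\kappa<1$, and $N:=0$ if $\kappa>1$.

A *pattern* is a vector $k=(k_1,\dots,k_m)$ of indices. It divides the grid into *blocks* $[k_i,k_i+N]$ and *arcs* $[0,k_1],[k_1+N,k_2],\dots,[k_m+N,n]$. Each arc must contain at least two cells. The controls are declared *active* on the arcs in alternation. Let $Z_h^k\subset V_h^2$ be the subspace where the inactive control vanishes on each arc.

On $Z_h^k$, only the cells of the blocks contribute to the penalty. By Lemma 4.4 and $\kappa_h\to\kappa$, we have for small $h$

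$$\|x\|_{H^1}^2+2\alpha_h\int_IE_hu\,E_hv\,dt\ge c\|x\|_{H^1}^2\qquad\forall x\in Z_h^k,\tag{5.3}$$

uniformly in $k$ and $m$. So the objective of $(\mathrm P_h)$ has a unique minimizer $x_h^k$ on $Z_h^k$, where no sign constraints are imposed. Comparison with 0 bounds these minimizers in $H^1$.

At a block which leads from $u$ to $v$, set $a_i:=-D_{k_i-1}u$ and $b_i:=D_{k_i+N}v$. At the other blocks, interchange the controls. For $N\ge1$, the equations for the values $y\in B$ on the block read

$$Q_{\kappa_h}(y,\tilde y)=a_i\tilde u_0+b_i\tilde v_N+O\big(|\tilde y|\max_j\gamma_j\big)\qquad\forall\tilde y\in B.\tag{5.4}$$

**Lemma 5.2.** *Consider a sequence of patterns and numbers $\varepsilon_h>0$ with $\max_j\gamma_j=o(\varepsilon_h)$. Suppose that all pairs $(a_i,b_i)/\varepsilon_h$ lie in a fixed compact subset of $\mathcal K$. Then $x_h^k\ge0$ on the blocks for small $h$.*

*Suppose additionally that the active control is at least $c\varepsilon_h$ at all nodes outside the blocks. Then, for small $h$, $x_h^k$ is a strict local minimizer of $(\mathrm P_h)$ whose only vanishing nodal values are the prescribed ones.*

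*Proof.* For $N\ge1$, (4.6) and (5.4) show that the block values differ by $o(\varepsilon_h)$ from those of the layer with slopes $(a_i,b_i)$. By Lemma 4.4 and compactness, all free block values are positive, and so are the multipliers of the two prescribed zeros. For $N=0$, these multipliers are $\kappa_hb_i-a_i+o(\varepsilon_h)$ and $\kappa_ha_i-b_i+o(\varepsilon_h)$, which are positive as well.

Under the additional assumption, all free values are positive. At a node outside the blocks where, say, $u$ is inactive, we have $\Delta u_j=0$. Hence, $\mu_j\ge\kappa_hv_j-\gamma_j>0$. Thus, (3.2) holds with strict complementarity, and (5.3) is the second-order sufficient condition. ∎

Let $\bar x$ be regular with switching times $\tau=(\tau_1,\dots,\tau_m)$. For $\sigma\in\mathbb R^m$ near $\tau$, let $Z^\sigma\subset H^1(I)^2$ be the subspace where the controls vanish alternately on the intervals cut out by $\sigma$. Here and for the patterns below, the order is that of $\bar x$. Let $x^\sigma$ minimize $J$ on $Z^\sigma$. Weak stationarity and strict convexity give $x^\tau=\bar x$.

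**Theorem 5.3.** *Let $\kappa\in(0,\infty]\setminus\mathcal T$, and let $\bar x$ be regular with $1/r(\kappa)<\rho_i<r(\kappa)$ for all $i$. For each $\varepsilon>0$, there is $\delta>0$ with the following properties.*

1. *For small $h$, each pattern with $|kh-\tau|_\infty\le\delta$ yields a strict local minimizer $x_h^k$ of $(\mathrm P_h)$ with $\|x_h^k-\bar x\|_{H^1}<\varepsilon$. These minimizers are pairwise different, so there are at least $(\delta/h)^m$ of them.*
2. *If such patterns satisfy $kh\to\sigma$, then $x_h^k\to x^\sigma$ in $H^1(I)^2$, and $x^\sigma$ is regular with switching times $\sigma$.*

*Proof.* Let $kh\to\sigma$. Any weak accumulation point of $(x_h^k)$ belongs to $Z^\sigma$. The smooth elements of $Z^\sigma$ which vanish near all $\sigma_i$ are dense in $Z^\sigma$. For small $h$, their interpolants lie in $Z_h^k$ and vanish on the blocks. Testing with them shows that the accumulation point is $x^\sigma$.

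Outside the blocks, the active control solves $\Delta u_j=-g_j^u$ or $\Delta v_j=-g^v_j$. By (3.3), its derivative converges uniformly on each arc, with the one-sided derivatives of $x^\sigma$ as limits at the ends. By (5.4), the block values are bounded. Hence, $x_h^k\to x^\sigma$ strongly in $H^1$.

Now let $\sigma=\tau$. Then $(a_i,b_i)\to(|\bar x'(\tau_i-)|,|\bar x'(\tau_i+)|)\in\mathcal K$, so the first part of Lemma 5.2 applies with $\varepsilon_h=1$. Starting at a block, the active control grows from a non-negative value by at least $c$ per cell, on a time interval of fixed length. On the rest of the arc, its scaled values are at least $c/h$. The second part of Lemma 5.2 shows that $x_h^k$ is a strict local minimizer with exactly the prescribed zeros for small $h$. In particular, it determines $k$.

This conclusion holds along every subsequence of mesh widths and for all patterns with $kh\to\tau$. If assertion 1 failed for every $\delta$, a diagonal sequence would contradict it.

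Finally, the compactness argument above also applies to $x^\sigma$ as $\sigma\to\tau$. It gives convergence to $\bar x$, with uniform convergence of the derivatives on the arcs. So $x^\sigma$ is regular after reducing $\delta$. ∎

Theorems 5.1 and 5.3 combine to the following alternative.

**Corollary 5.4.** *Let $\bar x$ be a regular local minimizer of (OCP) with $m$ switchings which is $H^1$-isolated among the balanced regular points.*

1. *If $\kappa\in\mathcal T$, then $\bar x$ has a neighborhood in which every sequence of stationary points of $(\mathrm P_h)$ converges to $\bar x$.*
2. *If $\kappa\notin\mathcal T$, then each neighborhood of $\bar x$ contains at least $ch^{-m}$ strict local minimizers of $(\mathrm P_h)$ for small $h$. Their limits include all $x^\sigma$ with $\sigma\neq\tau$ close to $\tau$, and none of these is a local minimizer of (OCP).*

*Proof.* The second assertion follows from Theorem 5.3, Lemma 3.2 and the isolation of $\bar x$.

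For the first one, Theorem 5.1 shows that each accumulation point $x$ is weakly stationary and that $|x'|$ has no jumps. It suffices to prove that such a point is regular if it is close to $\bar x$. It is then balanced, and hence equals $\bar x$.

On each interval where a control is positive, its derivative is $\frac12$-Hölder continuous, with a constant which is uniform near $\bar x$. Fix a small $\eta>0$, and let $x$ be sufficiently close to $\bar x$. At distance at least $\eta$ from all $\tau_i$, both points have the same positive control, and their derivatives are uniformly close.

Suppose that $\bar x$ switches from $u$ to $v$ at $\tau_i$ with slope $a$. From $\tau_i-\eta$ on, $u$ decreases with slope at most $-a/2$ until it vanishes, which happens before $\tau_i+\eta$. Since $|x'|$ does not jump, one control leaves this zero with slope at least $a/2$. By the Hölder bound, it increases strictly up to $\tau_i+\eta$, so it must be $v$. Thus, $x$ is regular. ∎

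**Remark 5.5.** Let $\kappa<\infty$. Suppose that the penalty term vanishes at stationary points $x_h$ which converge to a regular point. Then one control vanishes on each cell. Distinguishing the cases $u_j>0$, $v_j>0$ and $u_j=v_j=0$, we find

$$\Delta u_j\le\kappa_h\Delta v_j+(1+\kappa_h)\gamma_j.$$

Summation across a switching gives $a\le\kappa b$ and, symmetrically, $b\le\kappa a$. So $\kappa\ge1$. Hence, $\alpha_h\sim4\sqrt{\lambda_1\lambda_2}/h^2$ is the only scaling which can combine exact discrete complementarity with the absence of pinning.

### 5.3. Sign constraints on cell averages

The implementation in [6] penalizes the negative parts of the piecewise constant representatives of the controls. It thus enforces the weaker constraints $E_hu,E_hv\ge0$. The lower bound survives this change.

**Proposition 5.6.** *Theorem 5.3 remains valid for the constraints $E_hu,E_hv\ge0$, provided that the definition of $Z_h^k$ only requires the cell averages of the inactive control to vanish on each arc.*

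*Proof.* On each arc, the inactive control now has the form $(-1)^j\zeta$. This contributes at least $c\zeta^2/h$ to the sum of the squared differences. The form on a block is bounded below by $c|y|^2$ minus a constant times the squares of the two adjacent amplitudes. Hence, (5.3) persists for small $h$, and the amplitudes of $x_h^k$ are bounded. As before, so are the active slopes and the block values.

Consider an arc on which $u$ is inactive. Minimality with respect to $\zeta$ means that $\sum_j(-1)^j\mu_j=0$, the sum running over its nodes. Summation by parts turns the left-hand side into $4\zeta$ times the number of cells, plus $O(1)$. Thus, $\zeta=O(h)$. The convergence statements in the proof of Theorem 5.3 therefore remain true, and all averages which are not prescribed are positive if $kh\to\tau$ and $h$ is small.

It remains to check the multipliers in this case. As the alternating sum vanishes, we can write $\mu_j=\tilde\mu_j+\tilde\mu_{j-1}$ on the arc, with $\tilde\mu$ supported on its cells. We need $\tilde\mu_j>0$ there. The numbers $F_j:=\kappa_hA_jv-\tilde\mu_j$ satisfy

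$$F_j+F_{j-1}=\Delta u_j+g_j^u.$$

At interior nodes of the arc, $\Delta u_j=O(h)$. So (3.3) gives $\big||F_j|-|F_l|\big|\le C\sqrt{|j-l|h}$ on its cells.

Let the arc start at a block, with first cell $l$. For $N=0$, we have $F_l\to a<\kappa b$. For $N\ge1$, $F_l$ tends to the layer value $u_{N-1}-\kappa A_{N-1}v$. This is smaller than $\kappa A_Nv$ since $\mu_N>0$, and larger than $-\kappa A_Nv$ since $v$ increases. In both cases, $\kappa_hA_lv-|F_l|\ge c$.

From there, $A_jv$ grows by at least $c$ per cell on a time interval of fixed length, so $\tilde\mu_j>0$ on that interval. The same applies at a right end which meets a block. Elsewhere, $F_j$ is bounded and $A_jv\ge c/h$. Strict complementarity follows, and the proof ends as that of Theorem 5.3. ∎

## 6. Examples

All examples concern the rod $\Omega=(0,1)$ with $\partial_ty=\partial_\xi^2y$, $y(\cdot,0)=0$, $\mathcal Y=L^2(\Omega)$, $Sx=y(\cdot,T)$ and $\lambda_1=\lambda_2=1$. They belong to the problem class of [6].

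**Example 6.1.** Let $-\partial_\xi y(0,t)=u(t)-v(t)$ and $\partial_\xi y(1,t)=0$, so that one end is either heated or cooled. Then $Sx=S_0w$ with $w=u-v$, and (OCP) is strictly convex in $w$. It has exactly one local minimizer. Every balanced regular point solves the Euler–Lagrange equation for $w$, and hence equals this minimizer.

Given $m$, let $w_0,\dots,w_m$ solve the Neumann problems

$$-w_l''+w_l=S_0^*\cos(l\pi\cdot)=e^{-l^2\pi^2(T-t)}.$$

They are linearly independent, and $w_0\equiv1$. By interpolation, some combination $w=\sum c_lw_l$ changes its sign at least $m$ times. After a small change of $c_0$, all its zeros are simple and interior, by Sard's theorem. For $y_d:=S_0w+\sum c_l\cos(l\pi\cdot)$, the minimizer is $(w^+,w^-)$, and Corollary 5.4 applies.

Thus, for each $\kappa\notin\mathcal T$, a problem with a single local minimizer has discretizations with at least $ch^{-m}$ strict local minimizers. For $\kappa\in\mathcal T$, all nearby stationary points converge to the solution.

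**Example 6.2.** Let $-\partial_\xi y(0,t)=u(t)$ and $\partial_\xi y(1,t)=v(t)$. Then $S^*1=(1,1)$. For $\tau\in I$, set

$$u(t):=\Big(1-\frac{\cosh t}{\cosh\tau}\Big)^+,\qquad v(t):=\Big(1-\frac{\cosh(T-t)}{\cosh(T-\tau)}\Big)^+,\qquad y_d:=S(u,v)+1.$$

This point is regular, and its corner ratio $\tanh(T-\tau)/\tanh\tau$ takes every positive value as $\tau$ varies. By Theorem 5.3, the constant $r(\kappa)$ in (5.1) cannot be lowered.

The state equation of Example 6.2 also yields an exponential lower bound. We assume that its discretization conserves heat:

$$\langle S_h(u,v),1\rangle=h\sum_{j=0}^n\omega_j\,(u+v)(jh),\qquad\omega_1=\dots=\omega_{n-1}=1,\quad\omega_0,\omega_n\in[0,1].\tag{6.1}$$

Testing with constants verifies (6.1) for $S_h=S$ and for the implicit Euler scheme of [6].

**Theorem 6.3.** *Consider the state equation of Example 6.2 with $y_d=y_{d,h}\equiv1$, and assume (6.1). Let $\kappa\in(0,\infty]\setminus\mathcal T$. For small $h$, problem $(\mathrm P_h)$ has at least $2^{c/h}$ strict local minimizers with $\|x_h\|_{H^1}\le Ch$.*

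*Proof.* For even $\ell\ge4$, a pattern has *type* $\ell$ if its first and last arcs have $\ell/2$ cells and all others have $\ell$ or $\ell+1$ cells. On the associated spaces, Poincaré's inequality gives $\|x\|_{L^2}\le C_\ell h\|x\|_{H^1}$. Comparison with 0 and (5.3) yield

$$c\|x_h^k\|_{H^1}^2\le\langle S_hx_h^k,1\rangle\le C\|x_h^k\|_{L^2}.$$

Hence, $\|x_h^k\|_{H^1}\le C_\ell h$ and $\|x_h^k\|_{L^2}\le C_\ell h^2$. By (6.1), $g_j^u$ and $g_j^v$ differ from $\omega_jh$ by at most $C_\ell h^{5/2}$.

We claim that, for some $\ell$ and all small $h$, every pattern of type $\ell$ satisfies the conclusion of Lemma 5.2. Otherwise, there are failing patterns with $\ell\to\infty$ and $h$ so small that $g_j^u,g_j^v=h(\omega_j+o(1))$ uniformly. Put $\varepsilon_h:=\ell h$, so that $\max_j\gamma_j=o(\varepsilon_h)$.

On an interior arc with $\ell'$ cells, the active control at the $i$-th node equals the affine interpolant of its end values plus

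$$(1+o(1))\,h\,i(\ell'-i)/2.\tag{6.2}$$

On the two outer arcs, its slopes are partial sums of the forcing, up to sign. Let $W$ be the largest absolute block value. Then $a_i,b_i=(\frac12+o(1))\varepsilon_h+O(W/\ell)$. By (5.4), $W\le C(\varepsilon_h+W/\ell)$, whence $W=O(\varepsilon_h)$. So $(a_i,b_i)/\varepsilon_h\to(\frac12,\frac12)\in\mathcal K$ uniformly.

By the first part of Lemma 5.2, the block values are non-negative. Then (6.2) and the slopes on the outer arcs show that the active control is at least $\varepsilon_h/3$ outside the blocks. The second part of the lemma gives a contradiction.

Fix such an $\ell$, and put $e:=\ell+N$. Patterns of type $\ell$ correspond to ordered decompositions of $n-e$ into parts $e$ and $e+1$. Begin with $\lfloor n/(4e+2)\rfloor$ pairs, each chosen freely as $(e,e+1)$ or $(e+1,e)$. For large $n$, the remainder exceeds $e^2$ and is therefore a sum of such parts. This gives $2^{\lfloor n/(4e+2)\rfloor}$ different minimizers. ∎

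The limit 0 violates the strong stationarity condition in Proposition 3.5 of [6], because $J'(0)(1,0)=-T$. It even has the largest objective value among all weakly stationary points. Indeed, these satisfy $J'(x)x=0$, so $J(x)=J(0)-\frac12\|Sx\|^2-\frac12\|x\|_{H^1}^2$.

## 7. Conclusions

For the scheme $(\mathrm P_h)$, solving to stationarity locally identifies the minimizers of Corollary 5.4 if and only if $\kappa$ is transparent. One must either keep $\alpha_h=o(h^{-2})$ or tune $\alpha_hh^2$ to one of countably many values. For any other choice, not even second-order sufficient conditions for the discrete problems exclude non-optimal limits.

In the two experiments of [6], the ℓ₁-parameter may grow until $\kappa_h\approx78$ and $\kappa_h=12.5$, respectively, where pinning is strong. These runs start at $\kappa_h=h^2/4$, however, and first pass through the range where $r$ is close to 1. This may explain the observed robustness, although our asymptotic results do not prove it.

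We have not decided whether points with a corner ratio equal to $r(\kappa)^{\pm1}$ are limits. For sign constraints on cell averages, we proved only the lower bound. The pinning ratios of the Fischer–Burmeister and ℓ₂-penalties remain unknown.
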